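\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}
\setlist[enumerate]{label=\textnormal{(\roman*)}}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\begin{document}

\title[Vasicek-type models without mean reversion]{Estimating generalized Vasicek-type models with unit roots and explosive roots}
\author{Claude}
\date{Autonomous unpublished manuscript}
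\keywords{Vasicek model, stationary increments, cointegration, explosive process, consistency, limiting distribution}
\subjclass[2020]{62M09, 62F12, 91G30}

\begin{abstract}
We estimate the drift matrix and the diagonal volatility matrix of a continuously observed multivariate Vasicek model without assuming mean reversion.
The noise is square integrable and has stationary increments and uncorrelated components, none of which has purely atomic spectrum.
Its variance function is known on an arbitrarily short interval, and its smoothed sample covariances converge.
The drift matrix may be non-symmetric and may have zero, imaginary and explosive eigenvalues, with Jordan blocks of any size.
We only require that the explosive eigenvalues have geometric multiplicity one and that the initial value does not cancel their modes.
A single estimator is consistent in all these cases, and we derive its limiting distribution from that of the sample covariances of the noise.
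In particular, it is asymptotically normal at rate $\sqrt T$ for L\'evy noise with four moments and for fractional Brownian noise with any Hurst indices.
Even for Brownian noise, no estimator is consistent on a strictly larger set of drift matrices.
\end{abstract}

\maketitle
{\footnotesize\tableofcontents}

\section{Introduction}

The interest rate model of Vasicek \cite{Vas} and its multivariate version by Langetieg \cite{Lan} are built on mean reversion.
Observed rates, however, are very persistent.
They are often modeled as cointegrated, so that certain spreads revert to a mean while the levels do not \cite{HAG}.
It is therefore useful to have estimators that work without prior knowledge of which combinations of the rates are stationary.

For a general noise with stationary increments, Voutilainen et al.\ \cite{VVITT} estimated a positive definite drift matrix from a Riccati equation for the covariances of the stationary solution.
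Ilmonen, Laurikkala, Ralchenko, Sottinen and Viitasaari \cite{ILRSV} added an unknown mean level and an unknown diagonal volatility.
They proved consistency \cite[Theorem 2.4]{ILRSV} and derived limiting distributions \cite[Theorem 2.5]{ILRSV}.
They need a symmetric positive definite drift matrix and a non-smooth noise whose normalized quadratic variation is asymptotically deterministic.
Recent work on multivariate fractional noise \cite{DGP,MW} also assumes mean reversion.

Without mean reversion, the results known to us for the whole drift concern martingale noise or one dimension.
For Brownian noise, Kessler and Rahbek \cite{KR} treated cointegration, and Basak and Lee \cite{BL} treated drift matrices that need not be stable.
Univariate non-ergodic models with Gaussian noise are studied, for example, in \cite{EEO,XY}.
Phillips and Magdalinos \cite{PM} analyzed the failure of least squares in vector autoregressions with common explosive roots.

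We consider the model of \cite{ILRSV},
\begin{equation}\label{eq:model}
dr_s=\Theta(b-r_s)\,ds+\sigma\,dX_s,
\end{equation}
with a general real matrix $\Theta$.
Call an eigenvalue of $\Theta$ \emph{explosive} if its real part is negative.
Call $\Theta$ \emph{regular} if every explosive eigenvalue has geometric multiplicity one.
In particular, every matrix without explosive eigenvalues is regular.
Under Assumption \ref{ass} on the noise and the initial value, we improve the theorems of \cite{ILRSV} as follows.
\begin{enumerate}
\item One estimator of $(\Theta,\sigma)$ is consistent for all regular $\Theta$ (Theorem \ref{thm:cons}).
No stationary solution needs to exist, and the noise may be smooth or have jumps.
\item With a suitable tuning sequence, its error is asymptotically linear in the error of finitely many sample covariances of the noise (Theorem \ref{thm:lim}).
For fractional Brownian noise this gives a normal limit at rate $\sqrt T$ for all regular $\Theta$ and all $H\in(0,1)$.
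The rate in \cite{ILRSV}, for positive definite $\Theta$, is at most $T^{2-2H}$ when $H>3/4$.
\item Not a single matrix can be added to the regular class, even for Brownian noise and with any other estimator (Theorem \ref{thm:max}).
\end{enumerate}

The sample covariances of $r$ may diverge at several different rates, so the Riccati equation is not available.
We match the covariances of the residuals instead.
Applying the characteristic polynomial of $\Theta$ to the residuals removes the divergent part and leaves an algebraic problem.
The main step shows that, for uncorrelated noise components, this problem has no more solutions than it has for white noise.
Its linearization can be singular when $\Theta$ has imaginary eigenvalues, but we prove that it is injective along the matrices that have the same explosive part and the same Jordan structure on the imaginary axis.

Several tools are borrowed.
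The estimator is a generalized method of moments \cite{Han} followed by one Gauss--Newton step.
Volatility is estimated from long-run moments in \cite{HH}, and filters that remove the restriction $H<3/4$ appear in \cite{IL}.
Multiplication by the determinant is the ``final equation'' device of \cite{ZP}.
Our penalty is modeled on cointegrating rank selection \cite{CP}.
The last step of the identification is the Liouville argument for the uniqueness of spectral factors \cite{You}.
For matrices with a fixed Jordan structure see \cite{Arn}, and for related regularity results on Riccati equations see \cite{RR}.

Section \ref{sec:main} contains the estimator, the main results and examples.
The proofs are in Section \ref{sec:proofs}.

\section{Main results}\label{sec:main}

In \eqref{eq:model}, $\Theta\in\R^{d\times d}$ and $b\in\R^d$ are unknown, $\sigma$ is an unknown positive definite diagonal matrix, and $r_0$ is any random vector.
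The noise $X$ is centered, measurable and mean-square continuous, with stationary increments and $X_0=0$.
As in \cite{ILRSV}, its components are uncorrelated, by which we mean that $\E[X_{s,i}X_{u,j}]=0$ for all $s,u$ and $i\ne j$.
The function $V(s)=\Cov(X_s)$ is known on $[0,t]$ for some $t>0$, and $r$ is observed on $[0,T+t]$.

We write $\Vert\cdot\Vert$ for the Euclidean norm of the entries of a vector or matrix, and $\hat f(\lambda)=\int e^{\ii\lambda u}f(u)du$.
The spectral measure $\mu_i$ of the $i$th component is defined by $\E|\int f\,dX_{\cdot,i}|^2=\int|\hat f|^2d\mu_i$.
The true parameter is $\vt_0=(\Theta,\sigma)$.
A candidate is a pair $\vt=(A,S)$, where $A\in\R^{d\times d}$ and $S$ is positive definite and diagonal.

Let $\varphi$ be the derivative of the density of $t\sum_{k\ge1}2^{-k}\xi_k$, where the $\xi_k$ are independent and uniform on $[0,1]$.
Then $\varphi$ is smooth on $\R$ and supported on $[0,t]$, and $\int\varphi=0$.
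Moreover,
\begin{equation}\label{eq:laplace}
\int_0^t\varphi(u)e^{-\theta u}du=\theta\prod_{k\ge1}\frac{1-e^{-2^{-k}t\theta}}{2^{-k}t\theta}\ne0\qquad\text{if }\operatorname{Re}\theta\neq0 .
\end{equation}
The smoothed rates, the smoothed noise and the residual of a candidate are
\[
Y_v=\int_0^t\varphi(u)r_{v+u}du,\qquad \eta_v=-\int_0^t\varphi'(u)X_{v+u}du,\qquad Z^\vt_v=S^{-1}(Y_v'+AY_v).
\]
Integration by parts in \eqref{eq:model} gives $Z^{\vt_0}=\eta$.
Put $m=8d^2$ and define block matrices, indexed by $0\le j,k\le m$, by
\[
\hat G_T(\vt)_{jk}=\frac1T\int_0^T(Z^\vt_v)^{(j)}(Z^\vt_v)^{(k)\top}dv,\qquad G_T=\hat G_T(\vt_0),\qquad G_{jk}=\E\big[\eta_0^{(j)}\eta_0^{(k)\top}\big].
\]
The function $\hat G_T(\cdot)$ is observed, and $G_T$ depends on the noise only.
The matrix $G$ is known, since
\[
G_{jk}=\frac{(-1)^{j+k+1}}2\int_0^t\!\!\int_0^t\varphi^{(j+1)}(u)\varphi^{(k+1)}(u')V(|u-u'|)\,du\,du'.
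\]

We need some spectral notation for a real matrix $A$.
Let $\Pi_e$ be the spectral projection belonging to its explosive eigenvalues, and let $k(A)$ be the rank of $\Pi_e$.
For $\omega\in\R$, let $\Pi_\omega$ be the spectral projection belonging to $\ii\omega$, and let $n_\omega$ be its rank.
Both vanish unless $\ii\omega$ is an eigenvalue, and zero counts as imaginary.
Put
\[
\nu(A)=(d^2+1)\sum_\omega n_\omega^2+\sum_\omega\sum_{k=1}^d\dim\ker(A-\ii\omega)^k .
\]
This is a bounded integer-valued function of $A$.
Let $\cV_A$ be the linear space of pairs $(K,D)$ of real matrices such that $D$ is diagonal, $K\Pi_e=0$, and, for every $\omega$,
\[
\Pi_\omega K\Pi_\omega=AB_\omega-B_\omega A+\ii\kappa_\omega\Pi_\omega
\quad\text{for some complex }B_\omega=\Pi_\omega B_\omega\Pi_\omega\text{ and some }\kappa_\omega\in\R .
\]
If all eigenvalues of $A$ have positive real part, then $\nu(A)=0$ and $K$ is unrestricted.

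Finally, let $\cP_n$ be the space of polynomials $p(z)=\sum_{j\le n}p_jz^j$ with row vector coefficients $p_j\in\R^{1\times d}$.
A block matrix $\Gamma$ defines the bilinear form $\langle p,p'\rangle_\Gamma=\sum_{j,k}p_j\Gamma_{jk}p_k'^\top$ on $\cP_m$.
With $q_A(z)=\det(z+A)$ and $h=(K,D)$, define two bilinear forms on $\cP_{m-d}$ by
\begin{align*}
R_A(\Gamma)(x,y)&=\langle q_Ax,q_Ay\rangle_\Gamma,\\
(J_\vt h)(x,y)&=\langle q_Ax\Psi,q_Ay\rangle_G+\langle q_Ax,q_Ay\Psi\rangle_G,\qquad \Psi=S^{-1}K(z+A)^{-1}S-S^{-1}D .
\end{align*}
We identify them with their matrices in the monomial basis.
Since $q_A(z)(z+A)^{-1}=\adj(z+A)$, the linear maps $R_A$ and $J_\vt$ are well defined and smooth in $\vt$.

\begin{definition}\label{def}
Fix positive numbers $\epsilon_T\to0$.
Let $\hat k_T$ be the number of eigenvalues of $\frac1T\int_0^TY_vY_v^\top dv$ that exceed $e^{\sqrt T}$.
Let $\tilde\vt_T=(\tilde\Theta_T,\tilde\sigma_T)$ minimize
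\[
\Vert\hat G_T(\vt)-G\Vert-\epsilon_T\,\nu(A)
\]
up to an error $1/T$ among the candidates with $k(A)\le\hat k_T$.
The estimator is
\[
\hat\vt_T=(\hat\Theta_T,\hat\sigma_T)=\tilde\vt_T-h_T,
\]
where $h_T$ is the minimizer of smallest norm of
\[
\big\Vert J_{\tilde\vt_T}h-R_{\tilde\Theta_T}\big(\hat G_T(\tilde\vt_T)-G\big)\big\Vert
\quad\text{over } h\in\cV_{\tilde\Theta_T}\text{ with }\Vert h\Vert\le\sqrt{\epsilon_T}.
\]
\end{definition}

We take $\tilde\vt_T$ to be measurable.
This is possible because it can be chosen from a countable set that is dense in each level set of $(k,\nu)$.

From now on the spectral projections are those of $\Theta$, and $E_e$ is the range of $\Pi_e$.
We will see that the exponentially growing part of $r_s$ is $e^{-\Theta s}\zeta$, where
\[
\zeta=\Pi_e(r_0-b)-\Theta\int_0^\infty e^{\Theta u}\Pi_e\sigma X_u\,du .
\]

\begin{ass}\label{ass}
$ $
\begin{enumerate}
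\item Each $\mu_i$ has a non-zero continuous part.
\item $G_T\to G$ in probability as $T\to\infty$.
\item Almost surely, $\zeta,\Theta\zeta,\dots,\Theta^{d-1}\zeta$ span $E_e$.
\end{enumerate}
\end{ass}

The first two parts concern the noise alone.
By Birkhoff's theorem, the convergence in (ii) holds almost surely if the increments of $X$ are strictly stationary and ergodic.
Part (iii) is void if $\Theta$ has no explosive eigenvalues.
In general it says that $x\zeta\ne0$ for every left eigenvector $x$ with an explosive eigenvalue, and this forces $\Theta$ to be regular.

If $\Theta$ is regular, there are finitely many such $x$ up to scalar multiples.
Then (iii) holds whenever $r_0$ has a density and is independent of $X$.
For Gaussian noise satisfying (i), it holds for every $r_0$ independent of $X$.
Indeed, if $x\Theta=\theta x$, then $x\zeta-x(r_0-b)$ is Gaussian with variance $\sum_i|x_i|^2\sigma_{ii}^2\int|\ii\lambda+\theta|^{-2}\mu_i(d\lambda)>0$.
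Nothing is assumed about the imaginary eigenvalues or about the size of the noise near the corresponding frequencies.

\begin{thm}\label{thm:cons}
Under Assumption \ref{ass}, $\hat\Theta_T\to\Theta$ and $\hat\sigma_T\to\sigma$ in probability as $T\to\infty$.
The convergence is almost sure if $G_T\to G$ almost surely.
\end{thm}

\begin{thm}\label{thm:lim}
Let Assumption \ref{ass} hold, and let $l(T)(G_T-G)\xrightarrow{d}\Xi$, where $l(T)\le T$ and $\epsilon_Tl(T)\to\infty$.
\begin{enumerate}
\item The restriction $J$ of $J_{\vt_0}$ to $\cV_\Theta$ is injective.
With $\mathcal L=-(J^*J)^{-1}J^*R_\Theta$, we have
\[
\hat\vt_T-\vt_0=\mathcal L(G_T-G)+O_P\big(l(T)^{-2}\big),
\qquad\text{and hence}\qquad l(T)(\hat\vt_T-\vt_0)\xrightarrow{d}\mathcal L\,\Xi .
\]
\item With probability tending to one, $\tilde\Theta_T$ and $\Theta$ have the same rank, the same number of explosive eigenvalues, and the same Jordan block sizes on the imaginary axis.
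\end{enumerate}
\end{thm}

The hypothesis on $G_T$ can be verified for linear noise.
Let $L$ be a centered two-sided L\'evy process in $\R^{d'}$ with identity covariance and finite fourth moments.
Let $a(\lambda)$ be a $d\times d'$ matrix function such that $a(-\lambda)=\overline{a(\lambda)}$, $aa^*=\operatorname{diag}(f_1,\dots,f_d)$ and $0<\int f_i(\lambda)(1+\lambda^2)^{-1}d\lambda<\infty$.
We call $X$ \emph{linear} if $X_s=\int g_s\,dL$ with $\hat g_s=\widehat{\mathbf 1_{[0,s]}}\,a$.

\begin{cor}\label{cor}
Let $X$ be linear, and suppose that $\int\lambda^4f_i(\lambda)^2(1+\lambda^2)^{-n}d\lambda<\infty$ for some $n$ and all $i$.
Let Assumption \ref{ass}\,(iii) hold and take $\epsilon_T=1/\log T$.
Then $\sqrt T(\hat\Theta_T-\Theta,\hat\sigma_T-\sigma)$ converges in distribution to a centered, possibly degenerate, Gaussian vector.
\end{cor}

\begin{thm}\label{thm:max}
Let $X$ be a standard Brownian motion, let $b=r_0=0$, and let $\sigma$ be known.
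If an estimator of the drift matrix is consistent at every regular matrix, then it is inconsistent at every other matrix.
\end{thm}

\begin{remark}
In the setting of \cite{ILRSV}, the level $b$ is estimated by the time average of $r$, and this needs no change.
For general $\Theta$, only $\Theta b$ enters the model.
Let $n=n_T$ be the largest integer in $[1,T]$ with $\Vert\int_0^nr_sds\Vert\le n/\epsilon_T$.
It exists for large $T$ and tends to infinity.
By \eqref{eq:model},
\[
\Big\Vert\frac1n\Big(r_n-r_0+\hat\Theta_T\int_0^nr_sds\Big)-\Theta b\Big\Vert\le\frac{\Vert\sigma X_n\Vert}n+\frac{\Vert\hat\Theta_T-\Theta\Vert}{\epsilon_T}.
\]
Under the hypotheses of Theorem \ref{thm:lim}, this gives a consistent estimator of $\Theta b$ whenever $X_n/n\to0$ almost surely.
\end{remark}

\subsection{Examples and discussion}

We first check that the hypotheses of \cite{ILRSV} imply ours.
There $\Theta$ is positive definite, so Assumption \ref{ass}\,(iii) is void.
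Let $U$ be the stationary solution of $dU=-\Theta U\,ds+\sigma\,dX$.
Let $\gamma$ be its covariance function and put $\hat\gamma_T(s)=\frac1T\int_0^TU_{v+s}U_v^\top dv$.
It is assumed in \cite{ILRSV} that $\gamma(s)\to0$, so by Wiener's lemma the spectral measure of $U$ has no atoms.
The $\mu_i$ are absolutely continuous with respect to its trace, and they are non-zero because $V(s)$ is assumed invertible for some $s$.
This gives part (i).

Next, $\eta^{(j)}_v=\int_0^tF_j(u)U_{v+u}du$ with bounded deterministic matrices $F_j$.
For $0\le u'\le u\le t$, the average $\frac1T\int_0^TU_{v+u}U_{v+u'}^\top dv$ differs from $\hat\gamma_T(u-u')$ by at most $2t\,\E\Vert U_0\Vert^2/T$ in $L^1$.
Hence $G_T-G$ is a bounded linear function of $(\hat\gamma_T-\gamma)|_{[0,t]}$, up to $O_P(1/T)$.
The uniform consistency of $\hat\gamma_T$ assumed in \cite{ILRSV} therefore gives part (ii).
If $l_2(T)(\hat\gamma_T-\gamma)$ converges in distribution in the uniform norm and $l_2(T)=o(T)$, then Theorem \ref{thm:lim} applies with $l=l_2$, for any $\epsilon_T$ with $\epsilon_Tl_2(T)\to\infty$.
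The rate in \cite{ILRSV} is the minimum of $l_2$ and two further rates that come from estimating $b$ and $\sigma$.

Corollary \ref{cor} covers independent fractional Brownian motions with arbitrary Hurst indices, for which $f_i$ is a multiple of $|\lambda|^{1-2H_i}$.
It also covers L\'evy processes with four moments, smooth noises such as integrated Ornstein--Uhlenbeck processes, and independent sums of these.
The quadratic variation condition of \cite{ILRSV} is a real restriction here.
For a compensated Poisson process of unit intensity, the estimator of $\sigma^2$ in \cite{ILRSV} converges to $\sigma^2$ times the number of jumps in $[0,1]$.

The assumption of uncorrelated components cannot simply be dropped from Theorem \ref{thm:cons}.
Let $r$ be a centered stationary Gaussian process with spectral density
\[
F(\lambda)=\mathbf 1_{\{1\le|\lambda|\le2\}}\begin{pmatrix}1&\ii/(2\lambda)\\-\ii/(2\lambda)&1\end{pmatrix},
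\quad\text{and let}\quad
\Theta=\begin{pmatrix}0&1\\0&0\end{pmatrix}\ \text{ or }\ \Theta=\begin{pmatrix}0&0\\-1&0\end{pmatrix}.
\]
On the support of $F$, the matrix $(\ii\lambda+\Theta)F(\ii\lambda+\Theta)^*$ has diagonal entries $\lambda^2$ and upper right entry $-\ii\lambda/2$ for both choices.
Thus the same process solves \eqref{eq:model} for two regular drift matrices, with $\sigma=I$ and with ergodic noises of the same law.

Theorem \ref{thm:lim} is a statement about a fixed parameter, as is usual after model selection.
We claim neither uniformity near the imaginary axis nor efficiency.
For a particular noise, likelihood methods can converge faster in the non-stationary directions.
The order $m=8d^2$ is not optimized, and we do not study the numerical minimization in Definition \ref{def}.

\section{Proofs}\label{sec:proofs}

Section \ref{sec:lem} collects the lemmas, and the remaining subsections prove the main results in order.
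We write $q=q_\Theta$, $\langle\cdot,\cdot\rangle=\langle\cdot,\cdot\rangle_G$, $P_\vt(z)=S^{-1}(z+A)$ and $P=P_{\vt_0}$.
For a rational function $c$ we put $\check c(z)=c(-z)$.
The unit row vectors are $e_i$, and $\Vert f\Vert_T^2=\frac1T\int_0^T\Vert f_v\Vert^2dv$.
Constants in pathwise bounds may depend on the sample point.

Let $\Phi=P_\vt P^{-1}$ and $p\in q\cP_{m-d}$.
Then $p\Phi\in\cP_m$ and $pP_\vt=(p\Phi)P$.
Substituting $d/dv$ for $z$ and applying both sides to $Y$ gives $p(d/dv)Z^\vt=(p\Phi)(d/dv)\eta$.
Therefore, whatever the growth of $Y$,
\begin{equation}\label{eq:key}
\langle p,p'\rangle_{\hat G_T(\vt)}=\langle p\Phi,p'\Phi\rangle_{G_T},\qquad p,p'\in q\cP_{m-d}.
\end{equation}

For a real scalar polynomial $c$, put $\ell_i(c)=\int c(\ii\lambda)|\hat\varphi(\lambda)|^2\mu_i(d\lambda)$.
The entire function $\hat\varphi$ has countably many zeros.
Uncorrelatedness and Assumption \ref{ass}\,(i) thus give
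\begin{equation}\label{eq:ell}
\langle ce_i,c'e_j\rangle=\mathbf 1_{\{i=j\}}\,\ell_i(c\check c'),\qquad \ell_i(c\check c)>0\quad\text{for }c\ne0 .
\end{equation}
In particular, $G$ is positive definite.

\subsection{Auxiliary lemmas}\label{sec:lem}

Assumption \ref{ass} is in force.
Lemma \ref{lem:expl} deals with the explosive part.
Lemma \ref{lem:M} is the algebraic core, and Lemmas \ref{lem:iso} and \ref{lem:inj} apply it to the moment equations and to their linearization.
Lemma \ref{lem:jordan} describes the matrices that the penalty selects.

\begin{lemma}\label{lem:expl}
Almost surely there is $c>0$ such that, for all large $T$, we have $\hat k_T=k(\Theta)$ and
\[
\Vert x\Pi_e\Vert\le e^{-cT}\big(\Vert x\Vert+\Vert xY\Vert_T\big)\qquad\text{for all }x\in\R^{1\times d}.
\]
\end{lemma}

\begin{proof}
Stationarity of the increments gives $\E\Vert X_s\Vert\le C(1+s)$, so $\int_0^\infty(1+s)^{-3}\Vert X_s\Vert ds<\infty$ almost surely.
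In particular $\zeta$ is well defined.
The solution of \eqref{eq:model} is
\[
r_s=b+e^{-\Theta s}(r_0-b)+\sigma X_s-\Theta\int_0^se^{-\Theta(s-u)}\sigma X_u\,du .
\]
Here $\Vert e^{-\Theta s}(I-\Pi_e)\Vert\le C(1+s)^{d-1}$, and $e^{\Theta s}\Pi_e$ decays exponentially.
Writing $\int_0^s=\int_0^\infty-\int_s^\infty$ on $E_e$, we get $r_s=e^{-\Theta s}\zeta+\sigma X_s+O((1+s)^{d+2})$.
Hence
\[
Y_v=e^{-\Theta v}\zeta'+O\big((1+v)^{d+2}\big),\qquad \zeta'=\int_0^t\varphi(u)e^{-\Theta u}du\;\zeta .
\]
By \eqref{eq:laplace} and Assumption \ref{ass}\,(iii), the vectors $\Theta^j\zeta'$ span $E_e$.
So $\int_0^1|ye^{\Theta u}\zeta'|^2du\ge c_1\Vert y\Pi_e\Vert^2$ for all rows $y$, with $c_1>0$.
Take $y=xe^{-\Theta T}$ and keep only $v\in[T-1,T]$ in $\Vert xY\Vert_T$.
For some $c_2>0$ and all large $T$, this gives
\[
\Vert xY\Vert_T\ge e^{c_2T}\Vert x\Pi_e\Vert-CT^{d+2}\Vert x\Vert ,
\]
which implies the stated inequality.
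It also shows that $\Vert xY\Vert_T/\Vert x\Vert$ grows exponentially on the space $\{x=x\Pi_e\}$, of dimension $k(\Theta)$.
On the complementary space $\{x\Pi_e=0\}$ the ratio is at most $CT^{d+2}$.
The Courant--Fischer theorem gives $\hat k_T=k(\Theta)$ for large $T$.
\end{proof}

\begin{lemma}\label{lem:M}
Let $\Phi$ and $\Phi^\sharp$ be real rational $d\times d$ matrices.
Let $\chi\neq0$ be a real polynomial such that $\chi$, $\chi\Phi$ and $\chi\Phi^\sharp$ are polynomial of degree at most $2d$.
Suppose that
\[
\langle p\Phi,p'\rangle=\langle p,p'\Phi^\sharp\rangle,\qquad p,p'\in\chi\cP_{m-2d}.
\]
Then there is an invertible diagonal rational matrix $M$ with the following two properties.
First,
\begin{equation}\label{eq:M}
\Phi(z)M(w)=M(w)\Phi^\sharp(-z)^\top
\end{equation}
holds for $w=z$.
Second, if \eqref{eq:M} holds identically in $(z,w)$, then $M$ is constant and positive definite.
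\end{lemma}

\begin{proof}
For real polynomials $\alpha,\beta$ of degree at most $n$, say that $\alpha\ell_j\equiv\beta\ell_i$ is a relation of order $n$ if $\ell_j(c\alpha)=\ell_i(c\beta)$ whenever $\deg c\le2m-n$.
Relations can be composed.
If $\alpha\ell_k\equiv\beta\ell_j$ has order $n$ and $\alpha'\ell_j\equiv\beta'\ell_i$ has order $n'$, then $\alpha\alpha'\ell_k\equiv\beta\beta'\ell_i$ has order $n+n'$.
In a relation of order at most $m$, we may take $c=\check\alpha$, $c=\check\beta$ or $c=\check\alpha-\check\beta$.
By \eqref{eq:ell}, it follows that $\alpha=0$ if and only if $\beta=0$, and that $\alpha=\beta$ if $i=j$.

Apply the hypothesis to $p=\chi ce_i$ and $p'=\chi c'e_j$.
The products $c\check c'$ span the polynomials of degree at most $2m-4d$.
We obtain relations of order $4d$,
\[
\alpha_{ij}\ell_j\equiv\beta_{ij}\ell_i,\qquad \alpha_{ij}=\chi\check\chi\,\Phi_{ij},\quad\beta_{ij}=\chi\check\chi\,\check\Phi^\sharp_{ji}.
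\]
Join $i$ and $j$ by an edge if $\Phi_{ij}\ne0$ or $\Phi_{ji}\neq0$, and choose a root $o$ in each connected component.
Composition along a path from $i$ to its root gives a relation $\alpha_i\ell_i\equiv\beta_i\ell_o$ of order at most $4d(d-1)$, with $\alpha_i,\beta_i\ne0$ and $\alpha_o=\beta_o=1$.
Put $M_{ii}=\beta_i/\alpha_i$.

If $\Phi_{ij}\ne0$, composition along the route $o,j,i,o$ gives $\beta_j\alpha_{ij}\alpha_i\ell_o\equiv\alpha_j\beta_{ij}\beta_i\ell_o$.
Its order is at most $8d(d-1)+4d\le m$, so the two polynomials are equal.
This says that $\Phi_{ij}M_{jj}=M_{ii}\check\Phi^\sharp_{ji}$.
If $\Phi_{ij}=0$, then $\Phi^\sharp_{ji}=0$ and the same identity holds.
This proves the first property.

If \eqref{eq:M} holds identically in $(z,w)$, then $M_{ii}/M_{jj}$ is constant along each edge.
Since $M_{oo}=1$, the matrix $M$ is constant.
Testing $\alpha_i\ell_i\equiv M_{ii}\alpha_i\ell_o$ with $c=\check\alpha_i$ gives $M_{ii}>0$.
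\end{proof}

\begin{lemma}\label{lem:iso}
Let $Q(z)=Q_1z+Q_0$ be real, with $Q_1$ diagonal and non-negative, and put $\Phi=QP^{-1}$.
Suppose that $\langle p\Phi,p'\Phi\rangle=\langle p,p'\rangle$ for all $p,p'\in q\cP_{m-d}$.
Then $Q_1=\sigma^{-1}$, and $\Phi M\check\Phi^\top=M$ for a constant positive definite diagonal matrix $M$.
\end{lemma}

\begin{proof}
If $\det Q$ vanished identically, Cramer's rule would give a non-zero $x\in\cP_{d-1}$ with $xQ=0$.
Then $\langle qx,qx\rangle=0$, which is impossible.
So $\Phi$ is invertible.

Put $\chi=q\det Q$.
Then $\chi\Phi^{-1}=qP\adj Q$.
If $p,p'\in\chi\cP_{m-2d}$, both $p$ and $p'\Phi^{-1}$ therefore lie in $q\cP_{m-d}$.
Hence Lemma \ref{lem:M} applies with $\Phi^\sharp=\Phi^{-1}$, and it gives a rational diagonal $M$ with $\Phi M\check\Phi^\top=M$.
In particular, $\det\Phi\,\det\check\Phi=1$ and $\Phi_{ii}=(\check\Phi^{-1})_{ii}$.
Let $z\to\infty$.
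The first identity shows that the diagonal matrix $\Phi(\infty)=Q_1\sigma$ is invertible, and the second shows that it equals its inverse.
Since it is non-negative, $Q_1=\sigma^{-1}$.

Write $Q=\sigma^{-1}(z+A)$, $K=A-\Theta$ and $W(w)=\sigma^{-1}M(w)^{-1}\sigma^{-1}$.
Equation \eqref{eq:M} is equivalent to $Q(-z)^\top M(w)^{-1}Q(z)=P(-z)^\top M(w)^{-1}P(z)$, that is, to
\[
z\big[K^\top W(w)-W(w)K\big]+\big[A^\top W(w)A-\Theta^\top W(w)\Theta\big]=0 .
\]
Since $W$ is diagonal, the first bracket is antisymmetric and the second is symmetric.
The equation holds for $w=z$, so both brackets vanish identically.
Hence it holds for all $(z,w)$, and $M$ is constant and positive definite.
\end{proof}

\begin{lemma}\label{lem:inj}
The map $J_{\vt_0}$ is injective on $\cV_\Theta$.
\end{lemma}

\begin{proof}
Let $(K,D)\in\cV_\Theta$ be in the kernel, and let $\Psi=\sigma^{-1}K(z+\Theta)^{-1}\sigma-\sigma^{-1}D$.
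Lemma \ref{lem:M} applies with $\chi=q$, $\Phi=\Psi$ and $\Phi^\sharp=-\Psi$.
The diagonal entries of $\Psi$ are therefore odd functions, and letting $z\to\infty$ gives $D=0$.
With $W=\sigma^{-1}M^{-1}\sigma^{-1}$, equation \eqref{eq:M} is now equivalent to
\[
z\big[K^\top W(w)-W(w)K\big]+\big[\Theta^\top W(w)K+K^\top W(w)\Theta\big]=0 .
\]
As in the previous proof, both brackets vanish, so $M$ is constant and positive definite.
The conditions on $K$ in the definition of $\cV_\Theta$ are invariant under simultaneous conjugation of $K$ and $\Theta$.
After conjugating by $\sigma M^{1/2}$, we may thus assume that
\[
\Psi=K(z+\Theta)^{-1},\qquad \Psi=-\check\Psi^\top .
\]
Then $\Psi$ is skew-Hermitian on the imaginary axis.
We show that it is bounded there.

Put $\Pi_h=I-\sum_\omega\Pi_\omega$.
If $\Pi$ and $\Pi'$ are two different projections among $\Pi_h$ and the $\Pi_\omega$, then $\Pi K\Pi'$ is a commutator with $\Theta$, by Sylvester's theorem.
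Together with the definition of $\cV_\Theta$, this gives a complex matrix $B$ and real numbers $\kappa_\omega$ such that
\[
K=\Theta B-B\Theta+\Pi_hK\Pi_h+\sum_\omega\ii\kappa_\omega\Pi_\omega .
\]
The function $N(z)=B-\Pi_hK\Pi_h(z+\Theta)^{-1}$ is bounded on the imaginary axis, and
\[
\Psi+N=(z+\Theta)B(z+\Theta)^{-1}+\sum_\omega\ii\kappa_\omega\Pi_\omega(z+\Theta)^{-1}.
\]
Take the real part of the trace at $z=\ii\lambda$.
Since $\operatorname{Re}\tr\Psi(\ii\lambda)=0$, the function $\sum_\omega\kappa_\omega n_\omega/(\lambda+\omega)$ is bounded.
So $\kappa_\omega\Pi_\omega=0$ for all $\omega$.
Now $\Psi+N$ is similar to $B$, and on the imaginary axis
\[
\Vert\Psi\Vert^2=-\tr\Psi^2=2\tr(\Psi N)+\tr N^2-\tr B^2\le C\Vert\Psi\Vert+C .
\]
Hence $\Psi$ has no imaginary poles.

Since $K\Pi_e=0$, it has no poles in the open right half-plane.
Since $\Psi=-\check\Psi^\top$, it has none in the open left half-plane.
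As $\Psi$ vanishes at infinity, $\Psi=0$ and $K=0$.
\end{proof}

\begin{lemma}\label{lem:jordan}
For all real $A$ sufficiently close to $\Theta$ we have $\nu(A)\le\nu(\Theta)$.
If equality holds, then
\[
A=g(\Theta+\Delta)g^{-1},\qquad\Vert g-I\Vert+\Vert\Delta\Vert\le C\Vert A-\Theta\Vert .
\]
Here $g$ and $\Delta$ are real, $\Delta$ commutes with $\Pi_e$ and with every $\Pi_\omega$, and $\Delta\Pi_\omega=\ii\kappa_\omega\Pi_\omega$ with $\kappa_\omega\in\R$ and $\kappa_0=0$.
Moreover, $\cV_A=\{(gKg^{-1},D):(K,D)\in\cV_\Theta\}$.
\end{lemma}

\begin{proof}
Each imaginary eigenvalue $\ii\omega$ of $\Theta$ gives rise to a cluster of $n_\omega$ eigenvalues of $A$, and $A$ has no imaginary eigenvalues outside these clusters.
So the first sum in $\nu$ cannot increase.
It stays the same only if every cluster is a single imaginary eigenvalue $\ii(\omega+\kappa_\omega)$.
If it decreases, so does $\nu$, because the second sum lies in $[0,d^2]$.
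If it stays the same, upper semicontinuity of the kernel dimensions gives $\nu(A)\le\nu(\Theta)$, with equality only if every cluster keeps its Jordan block sizes.

Assume equality and put $\rho=\Vert A-\Theta\Vert$.
Let $\Pi$ range over $\Pi_e$, the $\Pi_\omega$ and $\Pi_s=I-\Pi_e-\sum_\omega\Pi_\omega$.
The corresponding Riesz projections of $A$ satisfy $\Pi(A)=\Pi+O(\rho)$.
So $g_1=\sum\Pi(A)\Pi$ is real, $g_1=I+O(\rho)$, and $A_1=g_1^{-1}Ag_1$ commutes with every $\Pi$.
Put
\[
\Delta=(A_1-\Theta)(\Pi_s+\Pi_e)+\sum_\omega\ii\kappa_\omega\Pi_\omega .
\]
This matrix is real, because $\kappa_{-\omega}=-\kappa_\omega$.
It is $O(\rho)$, because $\ii\kappa_\omega n_\omega=\tr((A_1-\Theta)\Pi_\omega)$.

The matrix $A_2=A_1-\Delta$ equals $\Theta$ on the range of $\Pi_s+\Pi_e$.
On the real range of $\sum_\omega\Pi_\omega$ it is similar to $\Theta$ and has the same generalized eigenspaces.
On the endomorphisms of that range, the maps $B\mapsto A_2B-B\Theta$ and $B\mapsto\Theta B-B\Theta$ have equal rank and differ by $O(\rho)$.
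So the orthogonal projections onto their kernels differ by $O(\rho)$.
Projecting the identity onto the first kernel gives $g_2=I+O(\rho)$ with $A_2g_2=g_2\Theta$.
Extend $g_2$ by the identity on the range of $\Pi_s+\Pi_e$.
It preserves the generalized eigenspaces of $\Theta$, so it commutes with $\Delta$.
Thus $g=g_1g_2$ has the required properties.

Finally, $\Theta+\Delta$ has the projections $\Pi_e$ and $\Pi_\omega$ in common with $\Theta$, and it differs from $\Theta$ by a scalar on the range of each $\Pi_\omega$.
Hence $\cV_{\Theta+\Delta}=\cV_\Theta$, which gives the last claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cons}}

Fix a sample point at which Lemma \ref{lem:expl} holds, and let $T\to\infty$ along any sequence on which $G_T\to G$.
We show that $\tilde\vt_T\to\vt_0$ along this sequence.
Since $\Vert h_T\Vert\le\sqrt{\epsilon_T}$, this gives the almost sure statement.
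The statement in probability then follows from the subsequence criterion.

Put $\delta_T=\Vert G_T-G\Vert+1/T$.
For large $T$ we have $\hat k_T=k(\Theta)$, so $\vt_0$ takes part in the minimization.
Therefore
\begin{equation}\label{eq:basic}
\Vert\hat G_T(\tilde\vt_T)-G\Vert+\epsilon_T\big(\nu(\Theta)-\nu(\tilde\Theta_T)\big)\le\delta_T .
\end{equation}
Since $\nu$ is bounded, $\hat G_T(\tilde\vt_T)\to G$.

Let $Q_T=P_{\tilde\vt_T}$ and apply \eqref{eq:key} with $p=p'=qe_i$.
As $G$ is positive definite, the polynomials $Q_T\adj(z+\Theta)\sigma$ have bounded coefficients.
Multiplication by $\adj(z+\Theta)\sigma$ is injective, so the $Q_T$ have bounded coefficients too.
Let $Q$ be the limit of a subsequence.
By \eqref{eq:key}, $\Phi=QP^{-1}$ satisfies the hypothesis of Lemma \ref{lem:iso}.
Thus $Q=\sigma^{-1}(z+A)$ for some $A$, and $\tilde\vt_T\to(A,\sigma)$ along the subsequence.
It remains to prove that $A=\Theta$.

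The process $(\tilde\Theta_T-\Theta)Y=\tilde\sigma_TZ^{\tilde\vt_T}-\sigma\eta$ has bounded norm $\Vert\cdot\Vert_T$.
Lemma \ref{lem:expl} gives
\begin{equation}\label{eq:exp}
\Vert(\tilde\Theta_T-\Theta)\Pi_e\Vert=O(e^{-cT}).
\end{equation}
So $A=\Theta$ on $E_e$.
Also $k(A)\le k(\Theta)$, since $k$ is lower semicontinuous.
Hence $E_e$ is the whole explosive subspace of $A$ as well as of $\Theta$.
It follows that neither
\[
\Phi=I+\sigma^{-1}(A-\Theta)(z+\Theta)^{-1}\sigma
\quad\text{nor}\quad
\Phi^{-1}=I-\sigma^{-1}(A-\Theta)(z+A)^{-1}\sigma
\]
has a pole in the open right half-plane.
By Lemma \ref{lem:iso}, $\Phi=M\check\Phi^{-\top}M^{-1}$ with a constant positive definite $M$.
So $\Phi$ has no pole in the open left half-plane.
On the imaginary axis $M^{-1/2}\Phi M^{1/2}$ is unitary, so there is no pole there either.
Thus $\Phi$ is constant and equal to $\Phi(\infty)=I$, and $A=\Theta$. \qed

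\subsection{Proof of Theorem \ref{thm:lim}}

The injectivity is Lemma \ref{lem:inj}.
By hypothesis, $\delta_T=O_P(1/l(T))$ and $\PR(\delta_T<\epsilon_T)\to1$.
Fix a sample point at which Lemma \ref{lem:expl} holds, and let $T\to\infty$ along any sequence on which $\delta_T<\epsilon_T$.
It suffices to prove that, along this sequence, the conclusion of (ii) eventually holds and
\begin{equation}\label{eq:goal}
\hat\vt_T-\vt_0=\mathcal L(G_T-G)+O(\delta_T^2).
\end{equation}

By the previous proof, $u=\tilde\vt_T-\vt_0$ tends to zero and \eqref{eq:exp} holds.
For large $T$, Lemma \ref{lem:jordan} gives $\nu(\tilde\Theta_T)\le\nu(\Theta)$.
Since $\nu$ is integer valued and $\delta_T<\epsilon_T$, inequality \eqref{eq:basic} forces
\begin{equation}\label{eq:sel}
\nu(\tilde\Theta_T)=\nu(\Theta),\qquad\Vert\hat G_T(\tilde\vt_T)-G\Vert\le\delta_T .
\end{equation}
So $\tilde\Theta_T=g(\Theta+\Delta)g^{-1}$ as in Lemma \ref{lem:jordan}.
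This proves (ii).

We next bound $u$.
Put $K_0=(g-I)\Theta-\Theta(g-I)+\Delta$, so that $\tilde\Theta_T-\Theta=K_0+O(\Vert u\Vert^2)$.
The pair $u_0=(K_0(I-\Pi_e),\tilde\sigma_T-\sigma)$ belongs to $\cV_\Theta$, and by \eqref{eq:exp},
\[
u=u_0+O(\Vert u\Vert^2+e^{-cT}).
\]
The right side of \eqref{eq:key} is smooth in $\vt$ and linear in $G_T$.
When $G_T$ is replaced by $G$, its derivative at $\vt_0$ is $J_{\vt_0}$.
Taylor's formula gives
\begin{equation}\label{eq:taylor}
R_\Theta\big(\hat G_T(\tilde\vt_T)-G_T\big)=J_{\vt_0}u+O(\Vert u\Vert^2+\delta_T\Vert u\Vert).
\end{equation}
The left side is $O(\delta_T)$ by \eqref{eq:sel}, and $e^{-cT}=O(\delta_T^2)$.
Since $J$ is injective, we obtain $\Vert u\Vert\le C(\delta_T+\Vert u\Vert^2)$.
As $u\to0$, it follows that $u=O(\delta_T)$ and $u=u_0+O(\delta_T^2)$.

Now $R_{\tilde\Theta_T}=R_\Theta+O(\delta_T)$, so \eqref{eq:sel} and \eqref{eq:taylor} give
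\[
R_{\tilde\Theta_T}\big(\hat G_T(\tilde\vt_T)-G\big)=Ju_0+R_\Theta(G_T-G)+O(\delta_T^2).
\]
The map $\iota(K,D)=(gKg^{-1},D)$ takes $\cV_\Theta$ onto $\cV_{\tilde\Theta_T}$ and differs from the identity by $O(\delta_T)$.
Hence $J_{\tilde\vt_T}\iota=J+O(\delta_T)$ on $\cV_\Theta$.
Without the bound on $\Vert h\Vert$, the least squares problem in Definition \ref{def} therefore has the unique solution
\[
h=u_0+(J^*J)^{-1}J^*R_\Theta(G_T-G)+O(\delta_T^2).
\]
Its norm is $O(\epsilon_T)=o(\sqrt{\epsilon_T})$, so $h_T=h$ for large $T$.
Since $\hat\vt_T-\vt_0=u-h_T$, this is \eqref{eq:goal}. \qed

\subsection{Proof of Corollary \ref{cor}}

Assumption \ref{ass}\,(i) holds because $\mu_i=f_i\,d\lambda/(2\pi)$.
By Theorem \ref{thm:lim}, it remains to show that $\sqrt T(G_T-G)$ has a centered Gaussian limit.
Results of this kind are well known \cite{CL,GT}, and we give the standard argument in the form we need.

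For a real row vector kernel $\kappa$, put $\xi^\kappa_v=\int\kappa(u-v)dL_u$ and $\Vert\kappa\Vert_*=\Vert\hat\kappa\Vert_{L^2}+\Vert\hat\kappa\Vert_{L^4}$.
The $i$th component of $\eta^{(j)}$ is $\xi^\kappa$ with $\hat\kappa=(\ii\lambda)^j\hat\varphi\,e_ia$.
Since $\hat\varphi$ is a Schwartz function that vanishes at zero, our hypotheses give $\Vert\kappa\Vert_*<\infty$.
The entries of $\sqrt T(G_T-G)$ are thus of the form
\[
I_T(\kappa,\kappa')=T^{-1/2}\int_0^T\big(\xi^\kappa_v\xi^{\kappa'}_v-\E[\xi^\kappa_0\xi^{\kappa'}_0]\big)dv,\qquad\Vert\kappa\Vert_*,\Vert\kappa'\Vert_*<\infty .
\]

Suppose first that the kernels are smooth and compactly supported.
Then the integrand is stationary and square integrable, and it has a finite range of dependence.
The central limit theorem for stationary finitely dependent sequences shows that any finite family of such $I_T$ is asymptotically centered Gaussian.

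Moreover, $\Cov(\xi^\kappa_v\xi^{\kappa'}_v,\xi^\kappa_0\xi^{\kappa'}_0)$ is the sum of two products of covariances and one fourth cumulant.
By the Cauchy--Schwarz inequality and Plancherel's theorem, each product has norm at most $C\Vert\hat\kappa\Vert_{L^4}^2\Vert\hat\kappa'\Vert_{L^4}^2$ in $L^1(dv)$.
The cumulant is bounded by $C\int w(u-v)w(u)du$, where $w(u)=\Vert\kappa(u)\Vert\Vert\kappa'(u)\Vert$.
Its norm in $L^1(dv)$ is therefore at most $C\Vert\kappa\Vert_{L^2}^2\Vert\kappa'\Vert_{L^2}^2$.
Consequently,
\[
\sup_T\E\,I_T(\kappa,\kappa')^2\le C\Vert\kappa\Vert_*^2\Vert\kappa'\Vert_*^2 .
\]

Smooth compactly supported kernels are dense for $\Vert\cdot\Vert_*$.
For fixed $T$, the map $I_T$ is continuous from $L^2\times L^2$ to $L^1(\PR)$.
By Fatou's lemma, the bound extends to all kernels with finite $\Vert\cdot\Vert_*$.
By bilinearity, our $I_T$ are then approximated in $L^2(\PR)$, uniformly in $T$, by asymptotically centered Gaussian families.
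So they are jointly asymptotically centered Gaussian as well. \qed

\subsection{Proof of Theorem \ref{thm:max}}

Let $\PR_A$ be the law of $(r_s)_{s\ge0}$ under the drift matrix $A$, and suppose that $\Theta$ is not regular.
We construct a mixture of laws with regular drift matrices that is absolutely continuous with respect to $\PR_\Theta$.
The mechanism is the one behind the failure of least squares in \cite{PM}: some random combination of the explosive coordinates does not explode.

Under $\PR_\Theta$, the vector $\zeta=\int_0^\infty e^{\Theta u}\Pi_e\sigma\,dX_u$ is non-degenerate Gaussian in $E_e$.
Let $\PR^y$ be the Gaussian conditional law of $r$ given $\zeta=y$.
Let $E\subsetneq E_e$ be a $\Theta$-invariant subspace, and let $F$ be a matrix of full row rank with kernel $E\oplus\ker\Pi_e$.
Then $F\Theta=\Lambda F$, where all eigenvalues of $\Lambda$ have negative real part.
The positive definite matrix $\Sigma=\int_0^\infty e^{\Lambda u}F\sigma^2F^\top e^{\Lambda^\top u}du$ satisfies $\Lambda\Sigma+\Sigma\Lambda^\top=-F\sigma^2F^\top$.

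Given the path up to time $s$, the vector $F\zeta$ is Gaussian with mean $e^{\Lambda s}Fr_s$ and covariance $e^{\Lambda s}\Sigma e^{\Lambda^\top s}$.
By Bayes' formula, the Gaussian conditional law of $r$ given $F\zeta=0$ has the density process
\[
\exp\big(-s\tr\Lambda-\tfrac12r_s^\top F^\top\Sigma^{-1}Fr_s\big)
\]
with respect to $\PR_\Theta$.
By Girsanov's theorem, this conditional law is $\PR_{\Theta_E}$, where $\Theta_E=\Theta+\sigma^2F^\top\Sigma^{-1}F\ne\Theta$.
In other words,
\[
\PR_{\Theta_E}=\int\PR^y\,\pi_E(dy),
\]
where $\pi_E$ is a non-degenerate Gaussian measure on $E$.
We have $\Theta_E=\Theta$ on $\ker F$ and $F\Theta_E=-\Sigma\Lambda^\top\Sigma^{-1}F$.
So the explosive subspace of $\Theta_E$ is $E$, and $\Theta_E$ is regular if $\Theta|_E$ has a cyclic vector.

The rational canonical form gives an invariant decomposition $E_e=E_0\oplus E_1$, where $\Theta|_{E_0}$ has a cyclic vector and the same minimal polynomial as $\Theta|_{E_e}$.
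Since $\Theta$ is not regular, $E_1\ne\{0\}$.
Let $\mathcal C$ be the space of endomorphisms of $E_e$ that commute with $\Theta$, and let $g$ be a non-degenerate Gaussian element of $\mathcal C$.
Almost surely $g$ is invertible, and then $\Theta_{gE_0}$ is regular.

Lebesgue almost every $y\in E_0$ is cyclic for $\Theta|_{E_0}$.
For such $y$ and any $y'\in E_e$, consider the map that vanishes on $E_1$ and sends $c(\Theta)y$ to $c(\Theta)y'$ for every polynomial $c$.
It is well defined and belongs to $\mathcal C$.
Thus $\mathcal Cy=E_e$, and $gy$ is non-degenerate Gaussian in $E_e$.
If $N\subset E_e$ is a Lebesgue null set, Fubini's theorem now gives $\pi_{gE_0}(N)=0$ for almost every $g$.
Hence the mixture $\bar\PR=\E_g\PR_{\Theta_{gE_0}}$ is absolutely continuous with respect to $\PR_\Theta$.

Let an estimator $\Theta^*_T$ be consistent at every regular matrix.
By dominated convergence,
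\[
\int\big(\Vert\Theta_T^*-\Theta\Vert\wedge1\big)\,d\bar\PR\longrightarrow\E_g\big[\Vert\Theta_{gE_0}-\Theta\Vert\wedge1\big]>0 .
\]
If $\Theta_T^*$ converged to $\Theta$ in $\PR_\Theta$-probability, absolute continuity would make this limit zero.
So the estimator is inconsistent at $\Theta$. \qed

\end{document}
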